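\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{innercustomlem}{Restatement of Lemma}
\newenvironment{customlem}[1]
  {\renewcommand\theinnercustomlem{#1}\innercustomlem}
  {\endinnercustomlem}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\inprod}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An explicit worst case for the Johnson-Lindenstrauss lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given $n,d\ge 2$, we construct in deterministic polynomial time a set $X\subset\R^d$ of $n$ points such that, simultaneously for all $0<\eps\le 1/2$, every map $f:X\to\R^m$ that preserves squared distances within a factor $1\pm\eps$ has
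$$
m=\Omega\left(\min\{n,\ d,\ \eps^{-2}\lg(2+\eps^2n)\}\right).
$$
The map need not be linear. For $\eps$ below an absolute constant, the bound holds even if $f$ only preserves inner products up to an additive $\eps$. By a recent upper bound of Jain \cite{Jain26}, no $n$-point subset of $\R^d$ needs more than a constant times as many dimensions as $X$, for any such $\eps$.

Point sets this hard were known to exist by the counting arguments of Larsen and Nelson \cite{LarsenN17} and Alon and Klartag \cite{AlonK17}, which do not identify one. To our knowledge, the strongest bound for an explicit set was $m=\Omega(\min\{n,\eps^{-2}\lg n/\lg(1/\eps)\})$, for the simplex \cite{Welch74,Levenshtein83,Alon03}.
\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional data begin by mapping the data to a space of lower dimension, in a way that roughly preserves its geometry. For Euclidean distances, the basic guarantee is the {\em Johnson-Lindenstrauss (JL) lemma}.

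\begin{theorem}[JL lemma \cite{JL84}]
For $0<\eps\le 1/2$, every $n$-point set $X\subset\R^d$ admits a map $f:X\to\R^m$ with $m=O(\eps^{-2}\lg n)$ and
\begin{equation}
\forall x,y\in X,\quad (1-\eps)\|x-y\|_2^2\le\|f(x)-f(y)\|_2^2\le(1+\eps)\|x-y\|_2^2. \label{eqn:jl}
\end{equation}
\end{theorem}

The worst-case value of $m$ is now known up to a constant factor. Larsen and Nelson \cite{LarsenN17} proved that when $\eps>\lg^{0.5001}n/\sqrt{\min\{n,d\}}$, some $n$-point subset of $\R^d$ requires $m=\Omega(\eps^{-2}\lg(\eps^2n))$. They conjectured that the answer for all parameters has the order of
$$
m^*(n,d,\eps):=\min\{n,\ d,\ \eps^{-2}\lg(2+\eps^2n)\}.
$$
Alon and Klartag \cite{AlonK17} proved the lower bound in this conjecture, and Jain \cite{Jain26} proved the upper bound.

These results do not tell us what a hard point set is. Both lower bounds compare the size of an exponentially large family of point sets with the number of essentially different configurations in $\R^m$. They show that some member of the family has no good embedding, but they give no efficient way to name such a member or to recognize one.

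\paragraph{Our Contribution}
We give an explicit hard set. It attains the optimal bound for all parameters, and it does not depend on $\eps$. It lies in the Euclidean unit ball $B_2^d$, and it is also hard for the additive guarantee
\begin{equation}
\forall x,y\in X,\quad |\inprod{f(x),f(y)}-\inprod{x,y}|\le\eps, \label{eqn:add}
\end{equation}
in which the case $x=y$ is included.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\eps_0>0$ and a deterministic algorithm that, given $n,d\ge2$, runs in time $\mathrm{poly}(n,d)$ and outputs a set $X\subset B_2^d$ of $n$ points with rational coordinates, with the following property. If $f:X\to\R^m$ satisfies \eqref{eqn:jl} for some $0<\eps\le1/2$, or satisfies \eqref{eqn:add} for some $0<\eps\le\eps_0$, then
$$
m\ge c\cdot m^*(n,d,\eps).
$$
\end{theorem}

The order of the bound is that of \cite{AlonK17}, and by \cite{Jain26} it cannot be raised. What Theorem~\ref{thm:main} adds to \cite{LarsenN17,AlonK17} is that the bound holds for one specified set. Among explicit sets it removes the $\lg(1/\eps)$ loss. For example, if $d=n$ and $\eps=n^{-\alpha}$ for a fixed $0<\alpha<1/2$, the explicit lower bound rises from $\Omega(\eps^{-2})$ to $\Omega(\eps^{-2}\lg n)$. Our constants are small, and we have not tried to optimize them.

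The set $X$ is a union of linear images of the integer points in low-dimensional balls. The linear maps are built from walks on an expander graph and from sign matrices of limited independence. The lower bound is proved by linear algebra, with no enumeration of embeddings.

\subsection{Prior Work}

The standard explicit example is the simplex. The bounds of Welch \cite{Welch74}, Levenshtein \cite{Levenshtein83} and Alon \cite{Alon03} show that it needs $\Omega(\min\{n,\eps^{-2}\lg n/\lg(1/\eps)\})$ dimensions. A better analysis of the simplex cannot give Theorem~\ref{thm:main}: when $\eps=n^{-\alpha}$, Reed-Solomon codes embed it into $O_\alpha(\eps^{-2})$ dimensions \cite{AlonGHP92,NNW14}.

Optimal bounds were first obtained for restricted classes of maps. The papers \cite{JayramW13,KaneMN11} treat random linear maps chosen independently of the input. Larsen and Nelson \cite{LarsenN16} treat all linear maps, using a random point set. For general maps, \cite{LarsenN17} takes the standard basis together with many sparse vectors, and shows that low-dimensional embeddings would encode the supports of these vectors in too few bits. The proof in \cite{AlonK17} counts well-separated Gram matrices, and also covers additive error. As we recall it, the problem of finding an explicit hard set was raised by Nelson in talks on \cite{LarsenN17}.

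\subsection{Related Techniques}

From \cite{LarsenN17} we keep the idea of testing the embedded points against an embedded coordinate system, so that the resulting vectors of inner products lie in an $m$-dimensional subspace. Several other ingredients are familiar from elsewhere. Unbiased rounding to a grid is used for upper bounds in \cite{AlonK17}. The principle that nearly maximal noise stability forces nearly all Fourier weight onto degree one is standard \cite{ODonnell14}. Lemma~\ref{lem:sketch} combines known tools: the second moment analysis of subspace embeddings (see \cite{NelsonN13}), bounds in terms of stable rank \cite{CohenNW16}, and the composition of sign matrices of increasing independence \cite{KaneMN11}. Expanders are used to spread the mass of a vector in constructions of almost Euclidean subspaces of $\ell_1$ \cite{GuruswamiLR10}.

The steps we believe to be new are the linearization in trace norm (Lemma~\ref{lem:linear}), the operator norm bound for matrices averaged along an expander walk (Lemma~\ref{lem:walk}), and their use together to bound the dimension.

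\section{Preliminaries on Spheres and Expanders}

We write $\lg$ for the base two logarithm. For a matrix $M$, the operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. For square matrices we have $|\tr(MM')|\le\|M\|\,\|M'\|_*$, and $\|M\|_*$ is the maximum of $\tr(MU)$ over orthogonal $U$. The positive semidefinite order is written $\preceq$. Powers of four include $1$.

On an origin symmetric set, both guarantees reduce to the additive one for an odd map.

\begin{lemma}\label{lem:odd}
Let $X=-X\subset B_2^d$. If $f:X\to\R^m$ satisfies \eqref{eqn:jl} or \eqref{eqn:add}, then $g(x)=(f(x)-f(-x))/2$ satisfies \eqref{eqn:add}.
\end{lemma}

\begin{proof}
With sums over $\sigma,\tau\in\{-1,1\}$,
$$
\inprod{g(x),g(y)}=\frac14\sum_{\sigma,\tau}\sigma\tau\inprod{f(\sigma x),f(\tau y)}=-\frac18\sum_{\sigma,\tau}\sigma\tau\|f(\sigma x)-f(\tau y)\|_2^2.
$$
For the identity map both expressions equal $\inprod{x,y}$. Under \eqref{eqn:add}, the first expression has error at most $\eps$. Under \eqref{eqn:jl}, the second has error at most $\frac\eps4(\|x-y\|_2^2+\|x+y\|_2^2)\le\eps$.
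\end{proof}

Our finite substitute for the sphere $S^{p-1}$ is
$$
Y_p:=\{z/\sqrt p\ :\ z\in\Z^p,\ \|z\|_2\le2\sqrt p\}\subset 2B_2^p.
$$

\begin{lemma}\label{lem:net}
We have $|Y_p|\le2^{4p}$. For each $u\in S^{p-1}$ there is a random point $\hat u\in Y_p$ with $\E\hat u=u$. Its law depends continuously on $u$, and $\widehat{-u}$ has the law of $-\hat u$.
\end{lemma}

\begin{proof}
Each $z$ above has $\|z\|_1\le2p$, so there are at most $2^p\binom{3p}{p}\le2^{4p}$ of them. To get $\hat u$, independently round each coordinate of $u$ to an adjacent multiple of $1/\sqrt p$, preserving its mean. This moves $u$ by at most $1$.
\end{proof}

We use the following facts about spherical harmonics \cite{SteinW71}. A square integrable $F:S^{p-1}\to\R^m$ has an orthogonal expansion $F=\sum_{r\ge0}F^{(r)}$ by degree. The term $F^{(1)}$ is linear, and if $F$ is odd then the terms of even degree vanish. Let $u$ be uniform on $S^{p-1}$, and given $u$, let $u'$ have density $\frac34\|u'-u/2\|_2^{-p}$ with respect to the uniform probability measure. This density is the Poisson kernel at the point $u/2$, so
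\begin{equation}
\E\inprod{F(u),F(u')}=\sum_{r\ge0}2^{-r}\,\E\|F^{(r)}(u)\|_2^2. \label{eqn:poisson}
\end{equation}
For $p=1$ only the degrees $0$ and $1$ occur, and these facts are immediate.

Next we fix an expander. For every perfect square $N$, the Margulis-Gabber-Galil graph is an explicit $8$-regular undirected multigraph on $N$ vertices. Its random walk matrix $Q$ is symmetric, and has norm at most $5\sqrt2/8$ on the vectors orthogonal to the constants \cite[Section~8]{HooryLW06}. We identify its vertices with $[N]$, and write $\E_a$ for the average over $a\in[N]$.

\begin{lemma}\label{lem:poincare}
For any points $R_1,\dots,R_N$ of a Euclidean space,
$$
\E_a\E_b\|R_a-R_b\|_2\le5\,\E_a\sum_b(Q^2)_{ab}\|R_a-R_b\|_2.
$$
\end{lemma}

\begin{proof}
The spectral gap of $Q^2$ is at least $1-50/64>1/5$, which gives the inequality with squared distances on both sides. By Schoenberg's theorem \cite{Schoenberg38} there are vectors $\psi_a$ with $\|\psi_a-\psi_b\|_2^2=\|R_a-R_b\|_2$. Apply the squared inequality to these.
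\end{proof}

Finally, $L$ uniform signs that are $t$-wise independent can be generated from a uniform sample space of size at most $(2L)^t$. One evaluates a random polynomial of degree less than $t$ at $L$ distinct points of a field of characteristic two and size at most $2L$, and keeps one bit of each value.

\section{Lower Bound Proof}

Most of the work goes into the following theorem, which deals with one scale of $\eps$. One should think of $N\approx\eps^{-2}$ and $p\approx\lg(\eps^2n)$. Theorem~\ref{thm:main} will follow by taking a union over $N$.

\begin{theorem}\label{thm:block}
Let $\eps_0=2^{-41}$. There is an absolute constant $C\ge2$ such that for all powers of four $N$ and $p$, one can construct deterministically, in time $\mathrm{poly}(N2^p)$, a set $X_{N,p}\subset B_2^{Np}$ of at most $N2^{Cp}$ rational points with the following property. If $\eps\le\eps_0/\sqrt N$ and $f:X_{N,p}\to\R^m$ satisfies \eqref{eqn:jl} or \eqref{eqn:add}, then $m\ge Np/8$.
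\end{theorem}

Up to scaling, $X_{N,p}$ will be a union of sets $VY_p$, where $V$ ranges over a family $\cV$ of $Np\times p$ matrices. We first replace the embedding by a linear map on each piece $VY_p$, and see what this asks of $\cV$. We then give a simple family that works but is too large when $\eps$ is very small. Last, we make the family smaller by using the expander.

\paragraph{Linearization Argument}
A map with additive error $\eta$ is, on each piece, within about $\sqrt\eta$ of a linear map in mean square. Used directly, this would give errors of order $\sqrt\eta$ in the inner products, which is far too much. The next lemma, proved in Section~\ref{sec:linear}, keeps the error of order $\eta$ by measuring it in the trace norm.

\begin{lemma}\label{lem:linear}
Let $\cV$ be a finite set of $d\times p$ matrices, and let $g:\bigcup_{V\in\cV}VY_p\to\R^m$ be an odd map satisfying \eqref{eqn:add} with $\eta$ in place of $\eps$. Then there are $m\times p$ matrices $(A_V)_{V\in\cV}$ such that
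$$
\forall V,V'\in\cV,\quad \|A_V^TA_{V'}-V^TV'\|_*\le5\eta p.
$$
\end{lemma}

Divide the coordinates of $\R^{Np}$ into $N$ blocks of size $p$. Let $J_a$ be the $Np\times p$ matrix that includes $\R^p$ as block $a$, so that $\sum_aJ_aJ_a^T=I$. We will put $J_1,\dots,J_N$ in $\cV$. Given $g$ as in Lemma~\ref{lem:linear}, form the $m\times Np$ matrix $A=\sum_aA_{J_a}J_a^T$, and let $P$ be the orthogonal projection onto its kernel. Then $PA^T=0$ and $\tr(I-P)\le m$. For every $V\in\cV$,
\begin{align}
\tr(V^TPV)&=\tr\big(V^TP(V-A^TA_V)\big)\nonumber\\
&=\sum_{a=1}^N\tr\big((V^TPJ_a)(J_a^TV-A_{J_a}^TA_V)\big)\ \le\ 5\eta p\sum_{a=1}^N\|V^TPJ_a\|. \label{eqn:kernel}
\end{align}
We have not claimed that $g$ is close to a single linear map on all the pieces. The matrix $A_V$ drops out because $PA^T=0$.

Suppose $V$ is random with $\E VV^T=I/N$. The left side of \eqref{eqn:kernel} then has mean at least $p-m/N$. If also $\E\|V^TW\|=O(1/\sqrt N)$ for every fixed $Np\times p$ matrix $W$ with $\|W\|\le1$, then the right side has mean $O(\eta\sqrt N\,p)$. This gives $m=\Omega(Np)$ once $\eta\sqrt N$ is a small constant. So we need a random matrix $V$ with these properties and few possible values.

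\paragraph{First Attempt}
A matrix of independent signs has the right properties after scaling, but it takes too many values. Limited independence is enough. For an integer $M\ge1$ and $k=2+\lg p$, define
$$
\Phi_M:=p^{-3/2}Z_1Z_2.
$$
Here $Z_1$ is an $M\times p^2$ matrix of $4$-wise independent signs, $Z_2$ is a $p^2\times p$ matrix of $2k$-wise independent signs, and $Z_1,Z_2$ are independent of each other. The sample space has size at most
\begin{equation}
(2Mp^2)^4(2p^3)^{2k}\le M^42^{O(p)}. \label{eqn:seed}
\end{equation}
The following lemma is proved in Section~\ref{sec:sketch}.

\begin{lemma}\label{lem:sketch}
We have $\E\Phi_M\Phi_M^T=I$. If $W$ is a matrix with $M$ rows, $\|W\|\le1$ and $\|W\|_F^2\le p$, then $\E\|\Phi_M^TW\|^4\le2^{16}$.
\end{lemma}

Thus $V=\Phi_{Np}/\sqrt N$ has both properties. However, \eqref{eqn:seed} only bounds the size of the resulting point set by $N^42^{O(p)}$. This suffices when $n\ge\eps^{-9}$, say. To reach $n$ close to $\eps^{-2}$, the dependence on $N$ has to be linear.

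\paragraph{Full Proof}
We can afford $M=2^{O(p)}$ in \eqref{eqn:seed}, so we let each $V$ use only $2^{O(p)}$ of the blocks. These will be the blocks reached by a short walk on the expander. The difficulty is that the chosen blocks of $W$ may be dominated by one block of low rank, which makes the operator norm too large. The next lemma, proved in Section~\ref{sec:walk}, shows that this costs only a constant factor when the length of the walk is also chosen at random.

\begin{lemma}\label{lem:walk}
Let $H_1,\dots,H_N$ be positive semidefinite $p\times p$ matrices with $\E_aH_a\preceq I$. Then
$$
\frac1p\sum_{s=1}^p\E_a\Big\|\sum_b(Q^s)_{ab}H_b\Big\|^{1/2}\le2^8.
$$
\end{lemma}

The walks have length at most $p$, however large $N$ is. In particular they need not be close to mixed.

We now define the random matrix $V$.
\begin{enumerate}
\item Choose $s\in[p]$ and $a\in[N]$ uniformly and independently.
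\item For each $b$ with $(Q^s)_{ab}>0$, let $w_b$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $w_b^2\le(Q^s)_{ab}$. Let $D$ be the matrix obtained by placing the matrices $w_bJ_b$, for these $b$, side by side. It has $Np$ rows and $M\le8^pp$ columns.
\item Draw $\Phi_M$ and set $V=D\Phi_M$.
\end{enumerate}
The rounding in step 2 serves only to make the entries rational. By \eqref{eqn:seed}, the experiment has at most $N2^{O(p)}$ outcomes. We claim that
\begin{equation}
\frac{I}{4N}\preceq\E VV^T\preceq\frac IN,\qquad \E\|V\|^4\le2^{16},\qquad \E\|V^TW\|\le\frac{2^{12}}{\sqrt N}, \label{eqn:props}
\end{equation}
the last for every fixed $Np\times p$ matrix $W$ with $\|W\|\le1$.

Set $w_b=0$ when $(Q^s)_{ab}=0$. Given $s$ and $a$, the mean of $VV^T$ is $DD^T=\sum_bw_b^2J_bJ_b^T$. The first claim follows because $(Q^s)_{ab}/4\le w_b^2\le(Q^s)_{ab}$ and $\E_a(Q^s)_{ab}=1/N$. The second claim is Lemma~\ref{lem:sketch} applied to $D^T$, since $\|D\|\le1$ and $\|D\|_F^2=p\sum_bw_b^2\le p$.

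For the third claim, note that $D^TW$ has $p$ columns, so $\|D^TW\|_F^2\le p\|D^TW\|^2$. By Lemma~\ref{lem:sketch} and scaling, the mean of $\|V^TW\|$ given $s$ and $a$ is at most $2^4\|D^TW\|$. Put $H_b=NW^TJ_bJ_b^TW$. Then $\E_bH_b=W^TW\preceq I$, and
$$
W^TDD^TW\preceq\frac1N\sum_b(Q^s)_{ab}H_b.
$$
Lemma~\ref{lem:walk} gives $\E\|D^TW\|\le2^8/\sqrt N$, which completes the proof of \eqref{eqn:props}.

\paragraph{The Point Set}
Let $\cV$ consist of $J_1,\dots,J_N$ and all outcomes $V$ with $\|V\|\le2^{10}$. Define
$$
X_{N,p}:=\{2^{-11}Vy\ :\ V\in\cV,\ y\in Y_p\}.
$$
This set is origin symmetric and lies in the unit ball. By Lemma~\ref{lem:net} it has at most $N2^{Cp}$ points, for an absolute constant $C\ge2$. Since $p$ is a power of four, every coordinate is a dyadic rational with $O(p)$ bits. Given $s$, $a$ and the seeds of $Z_1$ and $Z_2$, the matrix $V$ can be computed in time $\mathrm{poly}(Np)$. The condition $V^TV\preceq2^{20}I$ can be tested exactly in the same time. Hence the whole set can be listed in time $\mathrm{poly}(N2^p)$.

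\paragraph{Analysis}
Let $f$ be as in Theorem~\ref{thm:block}. Lemma~\ref{lem:odd} gives an odd map on $X_{N,p}$ with additive error $\eps$. After scaling its domain and range by $2^{11}$, we have a map $g$ as in Lemma~\ref{lem:linear} with $\eta=2^{22}\eps$. Thus \eqref{eqn:kernel} holds for all $V\in\cV$, with one fixed projection $P$.

Now let $V$ be random as above, and let $\chi$ be the indicator of the event $\|V\|\le2^{10}$. Applying \eqref{eqn:kernel}, and then \eqref{eqn:props} with $W=PJ_a$ for each $a$, we get
$$
\E\big[\chi\tr(V^TPV)\big]\le5\eta p\cdot N\cdot\frac{2^{12}}{\sqrt N}=5\cdot2^{34}\eps\sqrt N\,p\le\frac p{16}.
$$
On the other hand, $(1-\chi)\|V\|_F^2\le2^{-20}p\|V\|^4$. So \eqref{eqn:props} also gives
\begin{align*}
\E\big[\chi\tr(V^TPV)\big]&\ge\E\|V\|_F^2-\E\big[(1-\chi)\|V\|_F^2\big]-\E\tr\big((I-P)VV^T\big)\\
&\ge\frac p4-\frac p{16}-\frac mN.
\end{align*}
Together these yield $m\ge Np/8$, which proves Theorem~\ref{thm:block}.

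\paragraph{Handling All Values of $n$, $d$ and $\eps$}
We now prove Theorem~\ref{thm:main}. A lower bound for a subset of $X$ is also one for $X$. It is therefore enough to construct at most $n$ points, and then add points from $\{ie_1/n:i\in[n]\}$ until there are exactly $n$. If $n<4^C$, we take $\{e_1,-e_1\}$. This forces $m\ge1$, which suffices because $m^*\le n=O(1)$.

Assume $n\ge4^C$. For each power of four $N\le\min\{d,4^{-C}n\}$, let $p_N$ be the largest power of four with
$$
p_N\le\min\left\{\frac dN,\ \frac{\lg(n/N)}{2C}\right\}.
$$
The right side is at least $1$, so $p_N$ exists. Place $X_{N,p_N}$ in the first $Np_N\le d$ coordinates of $\R^d$, and let $X$ be the union of these sets. We have $|X_{N,p_N}|\le N2^{Cp_N}\le\sqrt{nN}$. Summing a geometric series gives $|X|\le2^{1-C}n\le n$. The construction takes time $\mathrm{poly}(n,d)$ and does not involve $\eps$.

Suppose first that $\eps\le\eps_0$. Let $N$ be the largest power of four not exceeding $\min\{\eps_0^2/\eps^2,\ d,\ 4^{-C}n\}$. Theorem~\ref{thm:block} gives
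$$
m\ge Np_N/8=\Omega\big(\min\{d,\ N\lg(n/N)\}\big).
$$
If the minimum defining $N$ is $d$ or $4^{-C}n$, then $N=\Omega(\min\{n,d\})$, and so $m=\Omega(\min\{n,d\})$. Otherwise $N=\Omega(\eps^{-2})$. Since $n/N\ge\max\{4,\eps^2n\}$, we have $\lg(n/N)\ge\frac12\lg(2+\eps^2n)$. In both cases $m=\Omega(m^*(n,d,\eps))$.

Finally, suppose that $f$ satisfies \eqref{eqn:jl} with $\eps_0<\eps\le1/2$. Put $p=p_1$, and note that now $m^*=O(\min\{d,\lg n\})=O(p)$. Here the classical volume argument is enough. The set $X_{1,p}$ contains a scaled copy of $\{-1,1\}^p$. By the Gilbert-Varshamov bound, this cube has at least $2^{p/6}$ vertices at pairwise Hamming distance at least $p/4$. The squared distances between their images are within a factor $12$ of each other. If $\rho>0$ is the least distance between two images, then the open balls of radius $\rho/2$ around the images are disjoint, and lie in a ball of radius $9\rho/2$. Hence $9^m\ge2^{p/6}$ and $m=\Omega(p)$. This completes the proof of Theorem~\ref{thm:main}, apart from the three lemmas.

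\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:linear}

\begin{customlem}{\ref{lem:linear}}
Let $\cV$ be a finite set of $d\times p$ matrices, and let $g:\bigcup_{V\in\cV}VY_p\to\R^m$ be an odd map satisfying \eqref{eqn:add} with $\eta$ in place of $\eps$. Then there are $m\times p$ matrices $(A_V)_{V\in\cV}$ such that $\|A_V^TA_{V'}-V^TV'\|_*\le5\eta p$ for all $V,V'\in\cV$.
\end{customlem}

\begin{proof}
Using the rounding of Lemma~\ref{lem:net}, define $F_V:S^{p-1}\to\R^m$ by $F_V(u)=\E\,g(V\hat u)$. This function is odd and continuous. Take any $u,u'\in S^{p-1}$, possibly equal, and round them independently. By bilinearity,
\begin{equation}
\big|\inprod{F_V(u),F_{V'}(u')}-\inprod{Vu,V'u'}\big|=\Big|\E\big[\inprod{g(V\hat u),g(V'\hat u')}-\inprod{V\hat u,V'\hat u'}\big]\Big|\le\eta. \label{eqn:extend}
\end{equation}
So passing from $Y_p$ to the whole sphere adds no error.

From now on $u$ is uniform on $S^{p-1}$. Write $F_V(u)=A_Vu+\xi_V(u)$, where $A_Vu$ is the term of degree one. Then $\xi_V$ is orthogonal to every linear function. Put $\beta_r=\E\|F_V^{(r)}(u)\|_2^2$ and $v=\E\|Vu\|_2^2$. Average \eqref{eqn:extend} with $V'=V$, first with $u'=u$ and then with $u'$ as in \eqref{eqn:poisson}. This gives
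$$
\sum_{r\text{ odd}}\beta_r\le v+\eta,\qquad \sum_{r\text{ odd}}2^{-r}\beta_r\ge\frac v2-\eta.
$$
Subtract twice the second inequality from the first. The coefficient of $\beta_1$ vanishes, and every other coefficient is at least $3/4$. Therefore
\begin{equation}
\E\|\xi_V(u)\|_2^2=\sum_{r\ge3}\beta_r\le4\eta. \label{eqn:xi}
\end{equation}

Now let $V,V'\in\cV$, and let $U$ be any orthogonal $p\times p$ matrix. The point $Uu$ is also uniform, and each of $u$ and $Uu$ is a linear function of the other. So both mixed terms vanish:
$$
\E\inprod{\xi_V(u),A_{V'}Uu}=0,\qquad \E\inprod{A_Vu,\xi_{V'}(Uu)}=0.
$$
Since $\E uu^T=I/p$, averaging \eqref{eqn:extend} with $u'=Uu$ gives
$$
\left|\frac1p\tr\big((A_V^TA_{V'}-V^TV')U\big)+\E\inprod{\xi_V(u),\xi_{V'}(Uu)}\right|\le\eta.
$$
By \eqref{eqn:xi} and Cauchy-Schwarz, the second term has absolute value at most $4\eta$. Maximizing over $U$ proves the lemma.
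\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{sec:sketch}

\begin{customlem}{\ref{lem:sketch}}
We have $\E\Phi_M\Phi_M^T=I$. If $W$ is a matrix with $M$ rows, $\|W\|\le1$ and $\|W\|_F^2\le p$, then $\E\|\Phi_M^TW\|^4\le2^{16}$.
\end{customlem}

\begin{proof}
The first statement follows from $\E Z_2Z_2^T=pI$ and $\E Z_1Z_1^T=p^2I$.

For the second, put $B=Z_1^TW/p$, so that $\Phi_M^TW=Z_2^TB/\sqrt p$. If $v_1^T,\dots,v_M^T$ are the rows of $W$, then
$$
\Delta:=B^TB-W^TW=\frac1{p^2}\sum_{\ell=1}^{p^2}\sum_{i<j}(Z_1)_{i\ell}(Z_1)_{j\ell}\,(v_iv_j^T+v_jv_i^T).
$$
By $4$-wise independence, the products of signs in this sum are orthonormal random variables. The Frobenius norm and the absolute trace of $v_iv_j^T+v_jv_i^T$ are both at most $2\|v_i\|_2\|v_j\|_2$. Hence $\E\|\Delta\|_F^2$ and $\E(\tr\Delta)^2$ are both at most
$$
\frac4{p^2}\sum_{i<j}\|v_i\|_2^2\|v_j\|_2^2\le\frac{2\|W\|_F^4}{p^2}\le2.
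$$
Let $\mu=1+\|\Delta\|_F+|\tr\Delta|$. Then
$$
\|B\|^2\le\mu,\qquad \|B\|_F^2\le p\mu,\qquad \E\mu^2\le(1+2\sqrt2)^2\le16.
$$

Now fix $Z_1$. Let $G$ be a $p^2\times p$ matrix of independent standard Gaussians, and let $Z$ be the matrix of their signs. The quantity $\tr((Z_2^TBB^TZ_2)^k)$ is a polynomial of degree $2k$ in the entries of $Z_2$. Its mean is therefore unchanged when $Z_2$ is replaced by $Z$. As the matrix inside the trace is $p\times p$ and positive semidefinite,
$$
\E\|Z_2^TB\|^{2k}\le\E\tr\big((Z^TBB^TZ)^k\big)\le p\,\E\|Z^TB\|^{2k}\le p\,(\pi/2)^k\,\E\|G^TB\|^{2k}.
$$
The last step is Jensen's inequality, using $\E[G\mid Z]=\sqrt{2/\pi}\,Z$.

The Chevet-Gordon inequality \cite{Gordon85} states that $\E\|G^TB\|\le\|B\|_F+\sqrt p\,\|B\|$. The function $G\mapsto\|G^TB\|$ is $\|B\|$-Lipschitz. By Gaussian concentration \cite{Ledoux01}, it exceeds its mean by more than $t\|B\|$ with probability at most $e^{-t^2/2}$. Since $\int_0^\infty2kt^{2k-1}e^{-t^2/2}dt=2^kk!\le(2k)^k$ and $k\le2p$,
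$$
\big(\E\|G^TB\|^{2k}\big)^{1/(2k)}\le\|B\|_F+(\sqrt p+\sqrt{2k})\|B\|\le4\sqrt{p\mu}.
$$
Also $p^{1/(2k)}\sqrt{\pi/2}\le\sqrt\pi<2$ and $2k\ge4$. So the mean of $\|\Phi_M^TW\|^4$ given $Z_1$ is at most $8^4\mu^2$. Averaging over $Z_1$ gives the bound $8^4\cdot16=2^{16}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{sec:walk}

\begin{customlem}{\ref{lem:walk}}
Let $H_1,\dots,H_N$ be positive semidefinite $p\times p$ matrices with $\E_aH_a\preceq I$. Then
$$
\frac1p\sum_{s=1}^p\E_a\Big\|\sum_b(Q^s)_{ab}H_b\Big\|^{1/2}\le2^8.
$$
\end{customlem}

\begin{proof}
For $s\ge0$, let $R_a^{(s)}$ be the positive semidefinite square root of $\sum_b(Q^s)_{ab}H_b$, and put
$$
r_s=\E_a\|R_a^{(s)}\|,\qquad \phi_s=\E_a\tr R_a^{(s)}.
$$
We must bound the average of $r_1,\dots,r_p$. Since $Q$ is doubly stochastic,
$$
\big(\E_aR_a^{(s)}\big)^2\preceq\E_a\big(R_a^{(s)}\big)^2=\E_aH_a\preceq I.
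$$
Thus $\|\E_aR_a^{(s)}\|\le1$ and $0\le\phi_s\le p$. We will show that the potential $\phi_s$ rises whenever $r_s$ is large:
\begin{equation}
r_s\le2+242(\phi_s-\phi_{s-1})\qquad\text{for all }s\ge1. \label{eqn:potential}
\end{equation}
Summing over $s=1,\dots,p$ then bounds the average by $244\le2^8$.

Fix $s\ge1$, and abbreviate $R_a=R_a^{(s-1)}$ and $R_a'=R_a^{(s)}$. Define the local mean and local deviation at $a$ by
$$
\bar R_a=\sum_bQ_{ab}R_b,\qquad \sigma_a=\Big(\sum_bQ_{ab}\|R_b-\bar R_a\|_F^2\Big)^{1/2}.
$$
Then
\begin{equation}
(R_a')^2=\sum_bQ_{ab}R_b^2=\bar R_a^2+\sum_bQ_{ab}(R_b-\bar R_a)^2, \label{eqn:variance}
\end{equation}
and the last sum is positive semidefinite with trace $\sigma_a^2$.

We first bound the deviations by the rise in potential. The square root is operator monotone, so \eqref{eqn:variance} gives $R_a'\succeq\bar R_a\succeq0$. Therefore
$$
\sigma_a^2=\tr\big((R_a'-\bar R_a)(R_a'+\bar R_a)\big)\le2\|R_a'\|\tr(R_a'-\bar R_a).
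$$
We have $\E_a\tr(R_a'-\bar R_a)=\phi_s-\phi_{s-1}$, which is in particular nonnegative. By Cauchy-Schwarz,
\begin{equation}
\E_a\sigma_a\le\sqrt{2r_s(\phi_s-\phi_{s-1})}. \label{eqn:sigma}
\end{equation}

Next we bound $r_s$ by the deviations. By \eqref{eqn:variance}, $\|R_a'\|\le\|\bar R_a\|+\sigma_a$. By the triangle inequality and $\|\E_bR_b\|\le1$,
$$
\E_a\|\bar R_a\|\le\E_a\|R_a\|\le1+\E_a\E_b\|R_a-R_b\|_F.
$$
Apply Lemma~\ref{lem:poincare} in the Frobenius norm, and describe a two-step walk by its middle vertex. This gives
$$
\E_a\E_b\|R_a-R_b\|_F\le5\,\E_a\sum_{b,b'}Q_{ab}Q_{ab'}\|R_b-R_{b'}\|_F\le10\,\E_a\sigma_a.
$$
Hence $r_s\le1+11\,\E_a\sigma_a$. Inserting \eqref{eqn:sigma} and using $\sqrt{xy}\le(x+y)/2$,
$$
r_s\le1+\sqrt{r_s\cdot242(\phi_s-\phi_{s-1})}\le1+\frac{r_s}2+121(\phi_s-\phi_{s-1}).
$$
This rearranges to \eqref{eqn:potential}.
\end{proof}

\end{document}
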